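# On the Best Possible Regret of Online Stochastic Optimization with a Known Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how far the $\mathcal O(\sqrt{T\Delta})$ regret bound of Cao, Zhang and Poor can be improved for a fixed, known cost. Here $T$ is the horizon and $\Delta\in[1,T]$ bounds the drift of the optimal points. The cost is convex and Lipschitz on a compact convex subset of $\mathbb R^n$, and the sample distributions are restricted only by the drift. A cost is called nontrivial if no single action is optimal for all samples. Every nontrivial cost is shown to have minimax regret $\Omega(T^{1/(2n+1)}\Delta^{2n/(2n+1)})$. The *drift exponent* of a cost is the infimum of the $\alpha$ for which regret $\mathcal O(T^\alpha\Delta^{1-\alpha})$ is achievable. The drift exponents of nontrivial costs fill exactly the interval $[1/(2n-1),1/2]$ for $n\ge2$, and $[1/3,1/2]$ for $n=1$. Thus, the familiar exponent $1/3$ is the smallest possible in dimensions one and two. In every higher dimension it is beaten by uniformly convex costs with Lipschitz gradients and binary samples. Finally, the exact interval is determined for every order $\kappa\ge2$ of uniform convexity.**

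***Index Terms*— Stochastic optimization, time-varying distributions, dynamic regret, minimax lower bounds, uniform convexity**

## I. Introduction

In many learning and signal processing tasks, the cost function is chosen once while the distribution of the data keeps changing. Cao, Zhang and Poor [1] modeled this by a known convex cost $f(x,\theta)$ and one sample $\theta_t\sim\mathcal P_t$ per time slot. They measured regret against the minimizers of the expected costs. If these minimizers travel a total distance of at most $\Delta\ge1$, projected stochastic gradient descent (SGD) has regret $\mathcal O(\sqrt{T\Delta})$.

This order is optimal for the worst cost, and it improves to about $T^{1/3}\Delta^{2/3}$ for strongly convex costs. In the model of [1], however, the adversary does not choose the cost, so one can ask how small the regret can be for the *best* cost. Can a nontrivial cost have regret $\mathcal O(\Delta)$, as happens when the expected costs are observed exactly [3]? If not, is $T^{1/3}\Delta^{2/3}$ a limit for all costs?

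Both answers are negative. We prove a polynomial lower bound for every nontrivial Lipschitz convex cost, and we determine all drift exponents that occur. For $n\ge2$, nontrivial costs that are uniformly convex of order $\kappa\ge2$ have exactly the exponents
$$\max\Big\{\frac1{\kappa+1},\frac1{2n-1}\Big\}\le\alpha\le\frac{\kappa-1}{2\kappa-1}.$$
Strong convexity ($\kappa=2$) forces $\alpha=1/3$. For $n\ge3$, weaker curvature permits faster rates as well as slower ones. For instance, a cost on $\mathbb R^3$ attains $\alpha=1/5$.

The reason is geometric. The adversary gains from changes of distribution that are hard to detect, and it pays for the resulting movement of the optimal point. If the optimal points lie on a fractal curve, small changes are expensive. The dimension limits how rough this curve can be, and convexity removes one dimension from that limit.

### A. Related Work

Path-length bounds originate with Zinkevich [2], and the worst-case rate for arbitrary comparators was settled in [4]. The closest work on our benchmark is by Yang et al. [3]. For noisy gradient feedback, they proved an $\mathcal O(\sqrt{T\Delta})$ upper bound. They also proved lower bounds with every exponent below $1/2$, using power functions tuned to $T$ and $\Delta$. For curved losses, the rate $T^{1/3}\Delta^{2/3}$ was established up to logarithms in [6]–[8]. Its optimal dimension factor for exp-concave losses was recently found in [9]. The lower bounds in these works concern a particular loss or the worst member of a class. To our knowledge, neither a polynomial lower bound for every nontrivial cost nor a nontrivial cost with exponent below $1/3$ has been published.

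Several of our tools are borrowed. Testing over blocks of time follows [3], [5], and relating regret to the curvature of the optimal expected cost follows the static analysis in [10]. Our algorithm combines tracking of experts [14] with a Bernstein-type condition, as in [15]. That convex programs can have arbitrary continuous solution maps is due to Baes, Diehl and Necoara [11], and a regularization path of infinite length appears in [12]. Our curves are variants of the generalized von Koch curves of Assouad [13].

Section II states the classification and proves the general bounds. Section III constructs costs that attain them, and Section IV concludes.

## II. Regret Limits for a Fixed Cost

In this section, we define the drift exponent and present an aggregation algorithm. We then establish two lower bounds and one upper bound. Norms are Euclidean. The positive constants $c,C$ may change between occurrences. They may depend on the cost and on fixed exponents, but not on $T$, $\Delta$, or the scales $\epsilon,r$ used below.

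### A. Problem Formulation

*1) The model of [1]:* In slot $t$, an algorithm selects $x_t\in\mathcal X\subset\mathbb R^n$ and then observes $\theta_t\sim\mathcal P_t$. The samples are independent and take values in a set $\Theta$. Let $F_t(x)=\mathbb E_{\theta\sim\mathcal P_t}f(x,\theta)$, and let $x_t^*$ minimize $F_t$ over $\mathcal X$. The regret and the drift are
$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E[F_t(x_t)-F_t(x_t^*)],\qquad \Delta(T)=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$

*Assumption 1:* $\mathcal X$ is compact and convex, with diameter at most one.

*Assumption 2:* $f$ is measurable and convex in $x$. On $\mathcal X\times\Theta$, it has a measurable subgradient in $x$ of norm at most $G$.

Up to scaling, these are the assumptions of [1] when all distributions on $\Theta$ are allowed, with subgradients in place of gradients. Subtracting a function of $\theta$, we may take $f$ to be bounded. We use one result from [1, eq. (33)], whose proof applies unchanged to subgradients. If the feasible set lies in a ball of radius $R$, projected SGD with step size $\eta$ and any starting point satisfies
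$$\mathrm{Reg}(T)\le\frac{5R^2+2R\Delta(T)}{2\eta}+\frac{\eta G^2T}{2}.\tag{1}$$

*2) Classes of costs:* A *cost* is a triple $(f,\mathcal X,\Theta)$ satisfying Assumptions 1 and 2.

*Definition 1:* A cost is *trivial* if one point of $\mathcal X$ minimizes $f(\cdot,\theta)$ for all $\theta$. It has *order* $\kappa\in[2,\infty)$ if, for some $\mu>0$,
$$f(x,\theta)+f(y,\theta)-2f\big(\tfrac{x+y}2,\theta\big)\ge\mu\|x-y\|^\kappa\quad\text{for all }x,y\in\mathcal X,\ \theta\in\Theta.\tag{2}$$
Every cost has order $\infty$.

A trivial cost admits zero regret. Order $\kappa$ implies every larger order. It also implies that every expected cost $F$, with minimizer $x^*$, satisfies
$$F(x)-F(x^*)\ge\mu\|x-x^*\|^\kappa.\tag{3}$$
The function $\|x\|^\kappa$ satisfies (2) on $\mathbb R^n$ by the parallelogram law.

**Example.** In adaptive filtering with bounded data, $\theta=(d,u)$ and $f(x,\theta)=(d-x^{\mathsf T}u)^2$. This cost is nontrivial whenever two possible samples have no common best fit in $\mathcal X$.

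### B. Algorithm and Performance Metric

Throughout, $1\le\Delta\le T$. Let $\mathcal R(T,\Delta)$ be the minimax value of $\mathrm{Reg}(T)$. The infimum is over randomized algorithms that know the cost, $T$ and $\Delta$. The supremum is over deterministic sequences of distributions on $\Theta$ that admit minimizers with $\Delta(T)\le\Delta$.

*Definition 2:* The *drift exponent* $\alpha(f)$ is the infimum of the $\alpha\ge0$ for which $\mathcal R(T,\Delta)/(T^\alpha\Delta^{1-\alpha})$ is bounded over $1\le\Delta\le T$.

By (1), $\alpha(f)\le1/2$. Our upper bounds use Algorithm 1. It combines $N$ experts, where expert $j$ proposes a point $z_t^j\in\mathcal X$ determined by the earlier samples.

**Algorithm 1** Exponential weighting of experts

```
Give all experts the same weight.
for t = 1, ..., T do
    Play the weighted average x_t of the proposals z_t^j.
    Observe θ_t.
    Multiply weight j by exp(−λ f(z_t^j, θ_t)) and normalize.
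end for
```

Write $\ell_t^j=f(z_t^j,\theta_t)-f(x_t^*,\theta_t)$ and $e_t^j=F_t(z_t^j)-F_t(x_t^*)$.

*Lemma 1:* Suppose that $0<\lambda\le1/G$ and that $\lambda(\ell_t^j)^2\le e_t^j/2+b$ always holds. Then
$$\mathrm{Reg}(T)\le2\min_j\sum_t\mathbb E e_t^j+\frac{2\log N}{\lambda}+2bT.$$

*Proof:* Let $w_t^i$ be the weights. Since $|\lambda\ell_t^i|\le1$,
$$\log\sum_iw_t^ie^{-\lambda\ell_t^i}\le-\lambda\sum_iw_t^i\ell_t^i+\lambda^2\sum_iw_t^i(\ell_t^i)^2.$$
Summed over $t$, the left side telescopes and is at least $-\log N-\lambda\sum_t\ell_t^j$ for every $j$. Take expectations, apply the hypothesis, and use $F_t(x_t)-F_t(x_t^*)\le\sum_iw_t^ie_t^i$. ■

Our experts are indexed by sequences of length $T$ over $N_0$ symbols with at most $K$ changes, where $K\ge\Delta$. With $v=\Delta/T$, we have $\sum_{k\le K}\binom Tk\le v^{-K}(1+v)^T\le v^{-K}e^\Delta$. Hence
$$\log N\le2K\log(eN_0T/\Delta).\tag{4}$$

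### C. Performance Analysis

The main result is the following. Its proof is completed in Section III.

*Theorem 1:* Let $n\ge1$, $2\le\kappa\le\infty$, and $D^*=\min\{\kappa/2,\max\{1,n-1\}\}$. The set of drift exponents of nontrivial costs of order $\kappa$ in $\mathbb R^n$ is exactly
$$\Big[\frac1{2D^*+1},\ \frac{\kappa-1}{2\kappa-1}\Big],$$
where the right endpoint is $1/2$ for $\kappa=\infty$. Each value is attained by a cost with Lipschitz gradients and two possible samples.

The lower bounds use mixtures of two distributions $Q_0,Q_1$. Put $Q_p=(1-p)Q_0+pQ_1$. Let $\Phi_p$ be the expected cost under $Q_p$, let $L(p)=\min_{\mathcal X}\Phi_p$, and let $y_p$ denote any minimizer. The function $L$ is concave and continuous on $[0,1]$. For $p<s<q$, define
$$J(p,s,q)=L(s)-\frac{q-s}{q-p}L(p)-\frac{s-p}{q-p}L(q),\qquad J(p,q)=J\big(p,\tfrac{p+q}2,q\big).$$
By concavity, $J(p,s,q)$ cannot decrease when $[p,q]$ is enlarged. Moreover, $J(p,q)=\frac12\int_p^q\min\{s-p,q-s\}\,(-L'')(ds)$. Therefore, supergradients $\sigma,\sigma'$ of $L$ at points of $[p+\rho,q-\rho]$ satisfy
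$$|\sigma-\sigma'|\le2J(p,q)/\rho.\tag{5}$$

*Lemma 2:* Fix $a\in(0,1/2)$. If $a\le p<s<q\le1-a$, $0<d\le1$ and $\|y_p-y_q\|\le d$, then
$$\mathcal R(T,\Delta)\ge c\,J(p,s,q)\min\Big\{T,\frac{\Delta}{d(s-p)(q-s)}\Big\},$$
where $c$ depends only on $a$.

*Proof:* Let $\delta=q-p$ and $w=(s-p)/\delta$. By symmetry, assume $w\le1/2$. Every $x\in\mathcal X$ satisfies
$$(1-w)[\Phi_p(x)-L(p)]+w[\Phi_q(x)-L(q)]\ge J(p,s,q).\tag{6}$$
Divide time into blocks of $\lceil\delta^{-2}\rceil$ slots, and let $K=\lfloor(1+\Delta/d)/2\rfloor\ge\Delta/(4d)$. Each block independently uses $Q_q$ with probability $w$, and $Q_p$ otherwise. Once $K$ blocks have used $Q_q$, keep $Q_q$ forever. There are at most $2K-1$ changes, so the drift is at most $\Delta$.

By Markov's inequality, each of the first $\lceil K/(2w)\rceil$ blocks is still randomized with probability at least $1/2$. Consider a slot in such a randomized block. Condition on the earlier blocks and on the algorithm's internal randomness. At most $\delta^{-2}$ samples of the current block have been seen, and $\mathrm{KL}(Q_p\|Q_q)\le\delta^2/(q(1-q))\le2\delta^2/a$.

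Any two laws satisfy $\int\min\{dP,dQ\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [16, Lemma 2.6]. With (6), this shows that the conditional regret in the slot is at least $\frac12e^{-2/a}J(p,s,q)$. The blocks considered contain at least $\min\{T,\Delta/(8dw\delta^2)\}$ slots, and $w\delta^2\le2(s-p)(q-s)$. ■

For a nontrivial cost, we choose $Q_0,Q_1$ as follows. By compactness, there is a minimal finite family $\theta^1,\dots,\theta^k$ of samples whose costs have no common minimizer. Let $Q_0$ be uniform on the first $k-1$ samples, and let $Q_1$ be concentrated on the last. Then $\Phi_0$ and $\Phi_1$ have disjoint sets of minimizers. After subtracting constants from them,
$$L(0)=L(1)=0,\qquad L(1/2)=2\gamma>0.$$
Fix $a\in(0,1/4)$ such that $L<\gamma$ on $[0,2a]\cup[1-2a,1]$.

*Theorem 2:* Every nontrivial cost has a constant $c>0$ such that $\mathcal R(T,\Delta)\ge cT^\alpha\Delta^{1-\alpha}$ for all $1\le\Delta\le T$, where

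- (a) $\alpha=1/(2n+1)$ in general;
- (b) $\alpha=1/(\kappa+1)$ if the cost has order $\kappa<\infty$;
- (c) $\alpha=1/3$ if $\mathcal X$ and all $f(\cdot,\theta)$ are semialgebraic, or more generally definable in one o-minimal structure on the real field.

*Proof:* Let $\beta=1/n$, $2/\kappa$ and $1$ in the respective cases. For each $0<\epsilon\le a$, we find $p<s<q$ in $[a,1-a]$ and minimizers $y_p,y_q$ such that
$$J(p,s,q)\ge\gamma\epsilon^2,\qquad\|y_p-y_q\|(s-p)(q-s)\le\frac r\gamma J(p,s,q),\tag{7}$$
with $r=C\epsilon^\beta$. Lemma 2 then gives $\mathcal R\ge c\min\{T\epsilon^2,\Delta\epsilon^{-\beta}\}$, and the choice $\epsilon=a(\Delta/T)^{1/(2+\beta)}$ proves the theorem.

*Step 1: Points of positive curvature.* We touch $L$ from above by parabolas, as in the Alexandrov–Bakelman–Pucci method. For $\xi\in[0,1]$, let $s=s(\xi)$ maximize $L(s)+\gamma(s-\xi)^2$ over $[0,1]$. Then $L(s)\ge\gamma$, so $s\in(2a,1-2a)$. For all $q\in[0,1]$,
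$$L(q)\le L(s)+2\gamma(\xi-s)(q-s)-\gamma(q-s)^2.$$
Thus $2\gamma(\xi-s)$ is a supergradient at $s$, and
$$J(p,s,q)\ge\gamma(s-p)(q-s)\quad\text{for all }p<s<q.\tag{8}$$
By continuity, there is $\rho(\xi)\in(0,\epsilon]$ with $J(s-\rho(\xi),s+\rho(\xi))=\gamma\epsilon^2$. Let $I_\xi=[s-\rho(\xi),s+\rho(\xi)]$.

In case (b), take $[p,q]=I_\xi$ for any $\xi$. By (3),
$$\gamma\epsilon^2=\tfrac12[\Phi_p(y_s)-L(p)]+\tfrac12[\Phi_q(y_s)-L(q)]\ge\mu\big(\|y_p-y_q\|/2\big)^\kappa.$$
Together with (8), this gives (7).

*Step 2: Many disjoint intervals.* Write $|\cdot|$ for Lebesgue outer measure. For $k\ge0$, let $X_k=\{\xi:2^{-k-1}\epsilon<\rho(\xi)\le2^{-k}\epsilon\}$. These sets cover $[0,1]$, so $|X_k|\ge2^{-k-1}$ for some $k$. Fix this $k$, and put $\rho=2^{-k}\epsilon$. Choose a maximal disjoint family $I_1,\dots,I_N$ among the $I_\xi$ with $\xi\in X_k$.

Every $s(\xi)$ with $\xi\in X_k$ lies within $2\rho$ of one of the $N$ centers. These points are therefore covered by $16N$ intervals of length $\rho/4$. If $s(\xi)$ and $s(\xi')$ lie in the same such interval, both are at least $\rho/4$ from the ends of $I_\xi$. Then (5) gives
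$$|\xi-\xi'|\le\rho/4+4\epsilon^2/\rho\le5\epsilon^2/\rho.$$
Hence $\rho/(2\epsilon)\le|X_k|\le80N\epsilon^2/\rho$, that is,
$$N\epsilon^2/\rho^2\ge1/(160\epsilon).\tag{9}$$

*Step 3: Packing.* Suppose that no triple and minimizers satisfy (7) for a given $r$. Then:

- (i) Any minimizers at the two ends of $I_i$ are more than $r\epsilon^2/\rho^2$ apart. In particular, $r<1$.
- (ii) If $I_i\subset[p,q]\subset[a,1-a]$, then $\|y_p-y_q\|>r$, by (8).

Let $\Gamma_i$ be the set of all minimizers of $\Phi_p$ with $p\in I_i$. It is connected, because the minimizer map has a compact graph and nonempty convex values. Cover $\mathcal X$ by at most $Cr^{-n}$ closed cells of diameter at most $r$. By (i), each $\Gamma_i$ meets at least $\epsilon^2/\rho^2$ cells. By (ii), each cell meets at most two of the $\Gamma_i$. Now (9) yields $r\le C\epsilon^{1/n}$. So (7) holds when $r$ is a larger multiple of $\epsilon^{1/n}$, which proves (a).

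In case (c), the minimizer of least norm is a definable function of $p$, since $Q_0,Q_1$ have finite support. A definable function of one variable is piecewise monotone, with finitely many pieces [17, Ch. 3]. This bounded selection therefore has finite total variation $V$. By (i) and (9), $r\le160V\epsilon$, which proves (c). ■

For bounds that must hold at all horizons simultaneously, convexity removes one dimension.

*Theorem 3:* For $n\ge2$, every nontrivial cost satisfies
$$\limsup_{T\to\infty}\frac{\log\mathcal R(T,1)}{\log T}\ge\frac1{2n-1}.$$

*Proof:* Suppose that $\mathcal R(T,1)\le CT^\alpha$ for all $T$, where $0<\alpha<1/(2n-1)$. Put $D=(1-\alpha)/(2\alpha)$, so that $D>n-1\ge1$. Lemma 2 with $T=\lceil1/(d(q-p)^2)\rceil$ gives
$$J(p,q)\le C\big(d(q-p)^2\big)^{1-\alpha}\tag{10}$$
whenever $a\le p<q\le1-a$, $d>0$ and $d\ge\|y_p-y_q\|$.

*Step 1: Parametrization by slope.* Taking $d=1$ gives $J(p,q)\le C(q-p)^{4/3}$. For $p\le q$ in $[2a,1-2a]$ and $\rho\in(0,a]$ with $\rho\ge q-p$, apply (5) to $[p-\rho,q+\rho]$. It follows that $L$ is differentiable on $[2a,1-2a]$, with a $1/3$-Hölder derivative. This derivative is not constant, by the choice of $a$.

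Let $[u_0,u_1]$ be the range of $-L'$ there. For each $u$ in it, choose $p(u)\in[2a,1-2a]$ with $L'(p(u))=-u$, and a minimizer $y(u)$ of $\Phi_{p(u)}$. Then
$$p(v)-p(u)\ge c(v-u)^3\quad\text{for }u<v.\tag{11}$$
The affine function $p\mapsto\Phi_p(y(u))$ supports $L$ at $p(u)$, so $\Phi_0(y(u))=\max_p[L(p)+up]$. Consequently,
$$2a(v-u)\le\Phi_0(y(v))-\Phi_0(y(u))\le v-u\quad\text{for }u<v.\tag{12}$$

*Step 2: The radial direction is controlled.* Let $z$ minimize $\Phi_0$, and let $U$ be the upper half of $[u_0,u_1]$. By (12), $\Phi_0(y(u))-\Phi_0(z)\ge b:=a(u_1-u_0)>0$ on $U$. Define the direction $\nu(u)=(y(u)-z)/\|y(u)-z\|$. We claim that
$$\|y(u)-y(v)\|\le C\big(|u-v|+\|\nu(u)-\nu(v)\|\big)\quad\text{for }u,v\in U.\tag{13}$$
Assume $\|y(u)-z\|\le\|y(v)-z\|$, and put $\bar y=z+\|y(u)-z\|\nu(v)$. Then $\|y(u)-\bar y\|\le\|\nu(u)-\nu(v)\|$. Convexity along the segment from $z$ to $y(v)$, followed by (12), gives
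$$b\|y(v)-\bar y\|\le\Phi_0(y(v))-\Phi_0(\bar y)\le|u-v|+G\|y(u)-\bar y\|.$$
This proves (13).

*Step 3: Each direction carries little mass.* The bounded monotone function $p(\cdot)$ has a finite derivative almost everywhere. Hence there are $M<\infty$ and $E\subset U$ with $|E|>0$ such that
$$|p(u)-p(v)|\le M|u-v|\quad\text{for }u,v\in E.\tag{14}$$
Fix $\tau\in(0,1/4)$ with $D(1-4\tau)>n-1$. We show that, for a small enough constant $m_0\le1$,
$$S\subset E,\quad\operatorname{diam}S\le m_0,\quad\operatorname{diam}\nu(S)\le r\quad\Longrightarrow\quad|S|\le Cr^{D(1-4\tau)}.\tag{15}$$
The set $E$ is covered by $\mathcal O(r^{1-n})$ such sets, because $\nu$ takes values in the unit sphere. Letting $r\to0$ then gives $|E|=0$, a contradiction.

To prove (15), assume $|S|>0$. For $u<v$ in $S$, write $m=v-u$ and $\delta=p(v)-p(u)$. Define
$$\Lambda=\sup_{u,v\in S,\ u<v}\frac{|S\cap[u,v]|}{(m\delta)^\tau}.$$
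By (11), each ratio is at most $Cm^{1-4\tau}$, so $0<\Lambda<\infty$. For every interval $I\subset U$, approaching the extremes of $S\cap I$ from within that set gives
$$|S\cap I|\le\Lambda\big(|I|\cdot\operatorname{diam}p(I)\big)^\tau.\tag{16}$$
In particular, $|S|\le\Lambda$.

Choose $u,v$ whose ratio is at least $\Lambda/2$, and let $w=8^{-1/\tau}$. Split $[u,v]$ into three intervals, according to whether $p(\cdot)$ lies below, in, or above $[p(u)+w\delta,\,p(v)-w\delta]$. By (16), each outer interval contains at most $\Lambda(m\delta)^\tau/8$ of the measure of $S$. The middle one thus contains at least $\Lambda(m\delta)^\tau/4$. By (16) again, its length is at least $4^{-1/\tau}m$. Now (5) gives
$$J(p(u),p(v))\ge cm\delta.$$

Combining this with (10) and (13) yields $m\le C(r+m)^{1-\alpha}\delta^{1-2\alpha}$. Since $\delta\le Mm$ by (14),
$$m\le C(r+m)^D,$$
where $C$ does not depend on $m_0$. As $D>1$, this excludes $m\ge r$ once $m_0$ is small. Therefore $m\le Cr^D$, and
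$$|S|\le\Lambda\le Cm^{1-4\tau}\le Cr^{D(1-4\tau)}.\qquad■$$

The right endpoint in Theorem 1 comes from the next bound, which needs no smoothness.

*Theorem 4:* Every cost of order $\kappa<\infty$ satisfies
$$\mathcal R(T,\Delta)\le CT^{\frac{\kappa-1}{2\kappa-1}}\Delta^{\frac\kappa{2\kappa-1}}\log(eT/\Delta).$$

*Proof:* Let $r=(\Delta/T)^{1/(2\kappa-1)}$ and $K=\Delta/r$. Take an $r$-net of $\mathcal X$ with at most $(3/r)^n$ points. Associate an expert with each sequence $(o_t)$ of net points having at most $K$ changes. On each run of constant $o_t$, the expert starts at $o_t$. It then performs SGD with step size $\eta=r^\kappa$, projected onto $\mathcal X\cap B(o_t,2r)$.

Start a new segment whenever $x_t^*$ is more than $r$ from its position at the start of the current segment. This happens at most $K$ times, so some expert has $x_t^*\in B(o_t,2r)$ for all $t$. Applying (1) on each run bounds its regret by
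$$\frac{20r^2(K+1)+4r\Delta}{2\eta}+\frac{\eta G^2T}2\le CTr^\kappa.$$

Choose $\lambda=\min\{1/G,\mu/(2G^2)\}\,r^{\kappa-2}$. By (3),
$$\lambda(\ell_t^j)^2\le\tfrac\mu2r^{\kappa-2}\|z_t^j-x_t^*\|^2\le\tfrac\mu2\big(\|z_t^j-x_t^*\|^\kappa+r^\kappa\big)\le\tfrac12e_t^j+\tfrac\mu2r^\kappa.$$
Since $K/\lambda\le CTr^\kappa$, Lemma 1 and (4) give regret at most $CTr^\kappa\log(eT/\Delta)$. ■

**Example cont'd.** On a ball, the filtering cost is semialgebraic. If it is nontrivial, Theorem 2(c) gives regret $\Omega(T^{1/3}\Delta^{2/3})$, whatever the bounded sample set is. The same holds for nontrivial absolute, hinge and Huber losses of a linear predictor.

## III. Costs Attaining the Limits

In this section, $\mathcal X$ is the ball of radius $1/2$ about the origin, $x^{(1)}$ is the first coordinate of $x$, and $\mathbf e_1$ is the first basis vector. We begin by placing the squared loss along an arbitrary curve.

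*Lemma 3:* Let $g:[0,1]\to\mathbb R^{n-1}$ be continuous. Let $h>0$ be small enough that the points $y_p=h\cdot(2p,g(p))$ lie in $\mathcal X$. There is a nontrivial cost with $\Theta=\{0,1\}$ and Lipschitz gradients that has the following properties.

- (a) Under the Bernoulli$(p)$ distribution, $y_p$ is the unique minimizer. Moreover, $f(y_q,\theta)=(q-\theta)^2$ for all $q\in[0,1]$.
- (b) Suppose that $\epsilon,r\in(0,1]$ and that $|p-q|>\epsilon$ implies $\|y_p-y_q\|\ge r$. Then
$$\mathcal R(T,\Delta)\le C\Big[T\epsilon^2+\frac\Delta r\log\frac{eT}{\Delta\epsilon}\Big].\tag{17}$$

If $g$ is $1/D$-Hölder for a given $D\ge1$, the cost can be chosen of order $2D$.

*Proof:* Put $z_p=(p,g(p))$. Choose a convex increasing function $\omega$, vanishing only at zero, such that
$$\omega(\|z_p-z_q\|)\le(p-q)^2/2.$$
In the Hölder case, take $\omega(u)=cu^{2D}$. In general, let
$$\psi(u)=\min\big\{1,\ \inf\{(p-q)^2/2:\|z_p-z_q\|\ge u\}\big\}.$$
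This function is nondecreasing, and it is positive for $u>0$ by uniform continuity. A small multiple of $\int_0^u\psi$ then serves as $\omega$. Define
$$\phi_0(z)=\max_{p\in[0,1]}\big\{pz^{(1)}-p^2/2+\omega(\|z-z_p\|)\big\},$$
$$\phi(x)=\min_{z\in\mathbb R^n}\big\{\phi_0(z)+\tfrac12\|x-z\|^2\big\},\qquad f(x,\theta)=\phi(x/h)-\theta x^{(1)}/h+\theta^2.$$
The function $\phi_0$ is convex. Its Moreau envelope $\phi$ is therefore convex, with a Lipschitz gradient.

By the choice of $\omega$, $\phi_0(z_q)=q^2/2$. Hence $\phi_0(z)-pz^{(1)}\ge-p^2/2$, with equality exactly at $z=z_p$. The identity
$$\phi(x)-px^{(1)}=\min_z\big\{\phi_0(z)-pz^{(1)}+\tfrac12\|x-z-p\mathbf e_1\|^2\big\}-p^2/2$$
shows that its left side has minimum $-p^2$, attained only at $(2p,g(p))$. Thus $\phi(2p,g(p))=p^2$. This proves (a) and nontriviality.

In the Hölder case, all functions in the maximum defining $\phi_0$ satisfy (2) with $\kappa=2D$ and one common constant. Hence so does $\phi_0$. If $z,z'$ attain the minima defining $\phi(x),\phi(x')$, then
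$$\phi(x)+\phi(x')-2\phi\big(\tfrac{x+x'}2\big)\ge c\|z-z'\|^{2D}+\tfrac14\|(x-z)-(x'-z')\|^2.$$
One of the two norms is at least $\|x-x'\|/2$, so $f$ has order $2D$ on $\mathcal X$.

For (b), let $\mathcal P_t$ be Bernoulli$(p_t)$. Use the experts $z_t=y_{o_t}$, where $(o_t)$ takes values in $\epsilon\mathbb Z\cap[0,1]$ and changes at most $\Delta/r$ times. Each movement of $p_t$ by more than $\epsilon$ uses drift at least $r$. Some expert therefore has $|o_t-p_t|\le2\epsilon$ throughout. By (a), every expert has $e_t=(o_t-p_t)^2$ and $\ell_t^2\le4e_t$. Apply Lemma 1 with $\lambda=\min\{1/8,1/G\}$ and $b=0$, and then (4). ■

*Theorem 5:* There are nontrivial costs in $\mathbb R^n$ with Lipschitz gradients and two samples of each of the following kinds.

- (a) For $1\le D\le\max\{1,n-1\}$, a cost of order $2D$ with $\alpha(f)=1/(2D+1)$.
- (b) For $2\le k\le\infty$, a cost of order $k$ with $\alpha(f)=(k-1)/(2k-1)$, read as $1/2$ for $k=\infty$.
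- (c) For $n\ge3$, a cost with $\mathcal R(T,1)\le CT^{1/(2n+1)}\log^2T$ for infinitely many $T$.

*Proof:* (a) For $D=1$, take $g=0$. For $D>1$, take the curve of Lemma 4 in the Appendix. For every $\beta>1/D$, inequality (17) applies with $r=c\epsilon^\beta$. Choosing $\epsilon=(\Delta/T)^{1/(2+\beta)}$ gives $\alpha(f)\le\beta/(2+\beta)$. Letting $\beta\downarrow1/D$ gives $\alpha(f)\le1/(2D+1)$. Theorem 2(b) gives the reverse inequality.

(b) We use power costs in the spirit of [3]. Let $\Theta=\{-1,1\}$ and, for finite $k$, let $f(x,\theta)=\|x\|^k/k-\theta x^{(1)}$. For $r\le1/4$, the distributions with means $\pm r^{k-1}$ have minimizers $\pm r\mathbf e_1$, and $J=(1-1/k)r^k$. Lemma 2 gives
$$\mathcal R\ge cr^k\min\{T,\Delta r^{1-2k}\}.$$
With $r=\frac14(\Delta/T)^{1/(2k-1)}$, this matches the exponent in Theorem 4.

For $k=\infty$, let $f(x,\theta)=-\theta x^{(1)}$. The means $\pm\delta$ with $\delta=\frac14\sqrt{\Delta/T}$ give $J=\delta/2$. Lemma 2 then yields $\mathcal R\ge c\sqrt{T\Delta}$, matching (1).

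(c) Let $m=n-1\ge2$. For even $N$, the grid $\{1/N,\dots,1\}^m$ has a Hamiltonian cycle. Let $b_N$ traverse it at constant speed with period one. Vertex-disjoint grid edges are at least $1/N$ apart, so
$$2N^{-m}<|u-v|\le1/2\quad\Longrightarrow\quad\|b_N(u)-b_N(v)\|\ge1/N.$$
For increasing even integers $N_k$ chosen below, define
$$g(p)=\sum_{k\ge1}a_kb_{N_k}(N_kp),\qquad a_1=1,\quad a_{k+1}=\frac{a_k}{8\sqrt m\,N_k}.$$
Since $\|g\|\le2\sqrt m$, the scale $h$ can be fixed in advance. Let $A_k$ be a Lipschitz constant for the sum of the first $k-1$ terms. The terms after the $k$th vary by at most $a_k/(4N_k)$ in total. Thus, for $2N_k^{-n}<|p-q|\le1/(2N_k)$,
$$\|g(p)-g(q)\|+A_k|p-q|\ge a_k/(2N_k).$$
For larger $|p-q|$, the first coordinate separates $y_p$ and $y_q$. Hence $|p-q|>2N_k^{-n}$ implies $\|y_p-y_q\|\ge c_k/N_k$, where $c_k\in(0,1]$ depends only on $n$ and $N_1,\dots,N_{k-1}$.

Choose $N_k$ inductively with $\log N_k\ge1/c_k$. At $T=N_k^{2n+1}$, inequality (17) gives $\mathcal R(T,1)\le CN_k\log^2N_k$. ■

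*Proof of Theorem 1:* Theorems 2(a), 2(b) and 3 give the lower endpoint. Theorem 4 and (1) give the upper endpoint. Theorem 5(a), with $1\le D\le D^*$, attains every value in $[1/(2D^*+1),1/3]$. Theorem 5(b), with $2\le k\le\kappa$, attains the remaining values. ■

Theorem 5(c) shows that the difference between Theorems 2(a) and 3 is real for $n\ge3$. The exponent $1/(2n+1)$ can be attained at infinitely many horizons, although no exponent below $1/(2n-1)$ can be attained at all of them.

## IV. Conclusion

We have determined all drift exponents of nontrivial Lipschitz convex costs in the model of [1], for every dimension and every order $\kappa\ge2$ of uniform convexity. The exponent $1/3$ is a limit for strongly convex costs, for semialgebraic problems, and in dimensions one and two. In every higher dimension, it can be beaten.

The costs that beat it are designed so that small changes of distribution produce large drift, and they are not proposed for applications. Our upper bounds assume that $T$ and $\Delta$ are known and make no claim of computational efficiency. We have not determined whether Theorem 2(a) is sharp for $n=2$.

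## Appendix: Construction of the Curves

*Lemma 4:* Let $m$ be an integer and $1<D\le m$. There is a $1/D$-Hölder map $g:[0,1]\to\mathbb R^m$ such that, for every $\beta>1/D$, $\|g(p)-g(q)\|\ge c_\beta|p-q|^\beta$ with $c_\beta>0$.

*Proof:* For a large even $N$, let $B$ be the largest even integer not exceeding $N^{D/m}/(6m)$. Define a self-avoiding *generator* in $\mathbb Z^m$ from $0$ to $N\mathbf e_1$ as follows.

1. Follow the first axis to $(N/2-B)\mathbf e_1$.
2. Visit all lattice points of $(N/2-B)\mathbf e_1+[0,B]^m$ in back-and-forth order. This ends at the opposite corner, because $B+1$ is odd.
3. Take one step in direction $\mathbf e_1$, return to the axis by a shortest lattice path, and follow the axis to $N\mathbf e_1$.

The generator has $M=N+(B+1)^m+(m-2)B-1$ edges. For large $N$, we have $c_0N^D\le M\le N^D/2$ with a fixed $c_0\in(0,1)$. The generator stays within $N/6$ of the segment $[0,N\mathbf e_1]$. Apart from its endpoints, it lies in the diamond
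$$\Big\{y:\max_{i\ge2}|y^{(i)}|<\min\{y^{(1)},N-y^{(1)}\}\Big\}.$$
The corresponding diamonds around distinct edges of $N\mathbb Z^m$ are disjoint and contain no point of $N\mathbb Z^m$. Indeed, the coordinate farthest from $N\mathbb Z$ identifies the direction of the edge, and rounding identifies its position.

Start with $g_0(p)=p\mathbf e_1$. Obtain $g_k$ by replacing each edge of $g_{k-1}$ with a scaled, lattice-aligned copy of the generator for $N_k=N_0+2k$, where $N_0$ is large and even. Let $M_k$ be the number of edges of this generator. Then $g_k$ is a self-avoiding lattice path with mesh $l_k=1/(N_1\cdots N_k)$. Parametrize it so that each edge takes time $\pi_k=1/(M_1\cdots M_k)$, with $l_0=\pi_0=1$. We have
$$2^kl_k^D\le\pi_k\le c_0^{-k}l_k^D,\qquad\pi_k\le1/k!.$$

The paths converge uniformly to a map $g$. The part of $g$ corresponding to an edge of $g_k$ stays within $\sum_{j\ge k}l_j/6\le l_k/3$ of that edge. Nonconsecutive edges are at least $l_k$ apart. Therefore
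$$|p-q|\le\pi_k\ \Longrightarrow\ \|g(p)-g(q)\|\le3l_k,\qquad|p-q|>2\pi_k\ \Longrightarrow\ \|g(p)-g(q)\|\ge l_k/3.$$

If $\pi_{k+1}<|p-q|\le\pi_k$, the first bound gives
$$\|g(p)-g(q)\|\le3N_{k+1}2^{-(k+1)/D}\pi_{k+1}^{1/D}\le C|p-q|^{1/D}.$$
If $2\pi_{k+1}<|p-q|\le2\pi_k$, the second gives
$$\|g(p)-g(q)\|\ge\frac{c_0^{k/D}\pi_k^{1/D}}{3N_{k+1}}\ge c_\beta|p-q|^\beta,$$
where the last inequality uses $\pi_k\le1/k!$. ■
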